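# Rapid Boundary Stabilization of Modally Truncated Elastic Plates Without Kernel Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang showed by backstepping that any finite number of Fourier modes of an elastic plate with aeroelastic anti-damping can be stabilized from one edge at any prescribed rate. This paper gives a short proof in which no kernel equation is solved. The closed-loop trajectory is constructed first, by one linear contraction with an explicit weight. The feedback is read off this trajectory, and its decay follows from uniqueness. Under the original assumption of distinct wave speeds, every bounded solution of the kernel equations gives exactly this feedback, so the result applies to the original controller. The energy decay rate improves from $2\delta-1$ to $2\delta$, where $\delta$ is the smallest design parameter, and the construction also allows equal speeds. Applied to the adjoint system, it yields the observer and the output-feedback theorem, with necessary corrections to the printed observer and its rate.

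**Index Terms.** Boundary control; Hyperbolic PDE-ODE systems; Method of characteristics; Rapid stabilization.

## I. Introduction

### A. Motivation

A flexible wing in a fast stream can be modeled as a plate to which the flow adds destabilizing terms. Huang and Wang [1] expand such a plate in Fourier modes and design a boundary feedback for each retained mode. Their main result, [1, Theorem 2], states that the modal energy decays at a rate chosen by the designer. Most of the proof is spent on the kernels of a change of variables. The closed loop itself has a simple description: after one transit time, each displacement at the free edge obeys a stable scalar ODE. We show that this description determines the controller and proves the theorem.

### B. Backstepping control of beams and plates

The design in [1] extends that of Chen, Vazquez and Krstic for the Timoshenko beam [2]. Chen et al. [3] treated multilayer beams and equal speeds. This line of work rests on the kernel theory of Hu et al. [4], the minimum-time target system of Auriol and Di Meglio [5], and the PDE-ODE design of Di Meglio et al. [6]. The recent flatness-based beam controller [7] also begins by solving kernel equations. Table I lists the steps that are replaced here.

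**Table I. The two proofs.**

| Step | In [1] | This paper |
|---|---|---|
| Control law | 27 quadratically coupled kernel equations, solved row by row | One linear contraction |
| Decay | Inverse transformation and Lyapunov functional | Uniqueness and a $3\times3$ ODE |
| Observer gain | A second kernel system | The same contraction, for the adjoint |

### C. Control design along characteristics

Building a trajectory first and taking its boundary trace as the control is the method of Li and Rao [8]; see the survey [9]. The closest earlier work is the predictive design of Strecker and Aamo [10]. They prescribe a value at the uncontrolled boundary and integrate backward along a characteristic to find the input. For linear $2\times2$ systems they recover the backstepping law. Strecker, Aamo and Cantoni extended the design to many channels [11], to a $2\times2$ system coupled with an ODE [12], and to a scalar nonlocal equation [13]. Condition (10) and formula (15) below follow their idea.

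Contraction in exponentially weighted norms is classical. Coron and Nguyen use it for hyperbolic systems in [14], and use weights adapted to the regions between characteristics in [15]. Our weight is an explicit version of that device.

### D. Main Contribution

1) We prove [1, Theorem 2] without using any result of [1]. A single weight handles three wave speeds, the boundary ODE and the Volterra terms together, directly in the energy space.

2) For distinct speeds, one integration by parts identifies our feedback with that of [1]. Solvability of the kernel equations is neither needed nor proved, because the feedback is constructed without them.

3) The same construction gives output feedback. Remarks 3 and 4 describe the corrections to [1] that this part requires. As in [1], statements about the plate concern finitely many modes.

### E. Notation

- $|\cdot|$ is the Euclidean norm, and $c$ is a constant that may change from line to line.
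- $\mathcal H=L^2(0,1)^6\times\mathbb R^3$. For $\zeta=(z,X)\in\mathcal H$, we write $\|\zeta\|^2=\|z\|_{L^2}^2+|X|^2$.

## II. Modeling

### A. Equations of motion and boundary conditions

On $(0,1)\times(0,L)$, the deflection $w$ and the rotations $\alpha,\beta$ satisfy

$$
\begin{aligned}
\epsilon w_{tt}&=w_{xx}+w_{yy}-\alpha_x-\beta_y+\theta w_t+\xi w_x,\\
\mu_1\alpha_{tt}&=\alpha_{xx}+\alpha_{yy}+\beta_{xy}+\tfrac a\epsilon(w_x-\alpha),\\
\mu_2\beta_{tt}&=\beta_{xx}+\beta_{yy}+\alpha_{xy}+\tfrac a\epsilon(w_y-\beta),
\end{aligned}\tag{1}
$$

where $\epsilon,\mu_1,\mu_2>0$ and $a,\theta,\xi$ are real. With inputs $U_i(t,y)$ and shear stiffness $k_s>0$,

$$
(w_x-\alpha,\ \alpha_x,\ \beta_x+\alpha_y)=
\begin{cases}0,&x=0,\\ (U_1/k_s,\ U_2,\ U_3),&x=1.\end{cases}\tag{2}
$$

At $y=0$ and $y=L$ we impose $w=\alpha=\beta_y=0$, as the Fourier basis of [1] requires.

### B. Fourier decomposition

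With $\kappa_n=n\pi/L$, write

$$
(w,\alpha,U_1,U_2)=\sum_n(w_n,\alpha_n,U_{1,n},U_{2,n})\sin\kappa_ny,\qquad
(\beta,U_3)=\sum_n(\beta_n,U_{3,n})\cos\kappa_ny.\tag{3}
$$

The transit times are $(\tau_1,\tau_2,\tau_3)=(\sqrt\epsilon,\sqrt{\mu_1},\sqrt{\mu_2})$. Put $\tau=\max_i\tau_i$ and $\Sigma=\operatorname{diag}(1/\tau_i)$. For fixed $n$, the vector $v=(w_n,\alpha_n,\beta_n)^\top$ solves

$$
\begin{gathered}
\Sigma^{-2}v_{tt}=v_{xx}+B_1v_x+B_2v_t+B_0v,\\
v_x(t,0)=\Gamma v(t,0),\qquad v_x(t,1)=V(t).
\end{gathered}\tag{4}
$$

Here $V=\Gamma v(t,1)+(U_{1,n}/k_s,U_{2,n},U_{3,n})^\top$ is the modal input, and the constant matrices are listed in Appendix A. The modal energy is
$$\Omega_n(t)=\|v(t)\|_{H^1}^2+\|v_t(t)\|_{L^2}^2.$$

**Remark 1.** For the plate we adopt the truncation assumption of [1]: only the modes $n\le N$ are present, where $N$ is arbitrary. Constants may depend on $N$, but decay rates do not. For $n=0$ only $\beta_0$ occurs in (3). It decouples from $w_0,\alpha_0$, and the corollaries use the design for this scalar equation.

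## III. Controller Design

### A. Transformation to transport equations

Let $B_\pm=\frac12(B_1\pm B_2\Sigma)$. Form $\Theta_\pm$ by keeping the entries $(i,j)$ of $B_\pm$ with $\tau_i=\tau_j$ and setting the others to zero. Then $\Theta_\pm$ commute with $\Sigma$. Define

$$
Z=e^{\Theta_+x}(v_x+\Sigma^{-1}v_t),\qquad
Y=e^{\Theta_-x}(v_x-\Sigma^{-1}v_t),\qquad X=v(t,0).\tag{5}
$$

For distinct speeds these are the variables of [1]. Set $z=(Z,Y)$, $\zeta=(z,X)$ and $\Lambda=\operatorname{diag}(\Sigma,-\Sigma)$. By Appendix A, $\|\zeta\|^2$ is equivalent to $\Omega_n$, and (4) becomes

$$
z_t=\Lambda z_x+\mathcal F\zeta,\qquad
(\mathcal F\zeta)(x)=F(x)z(x)+\int_0^xG(x,y)z(y)\,dy+H(x)X,\tag{6}
$$

$$
\dot X=AX+\Sigma Z(t,0),\qquad Y(t,0)=CZ(t,0)+DX,\tag{7}
$$

with $A=-\Sigma\Gamma$, $C=-I$ and $D=2\Gamma$. The coefficients $F,G,H$ are continuous, and

$$
F_{ij}=0\quad\text{if } i,j\le3\text{ and }\tau_i=\tau_j.\tag{8}
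$$

The input enters through

$$
Z(t,1)=RY(t,1)+W(t),\qquad R=-e^{\Theta_+}e^{-\Theta_-},\quad W=2e^{\Theta_+}V.\tag{9}
$$

Solutions are understood along characteristics. Thus $\zeta(0)\in\mathcal H$, the function $X$ is absolutely continuous, and $z$ and its boundary values are square integrable on bounded time intervals. Each component of $z$ is absolutely continuous and satisfies its equation on almost every one of its characteristics.

Such a component is a traveling wave plus an integral of the source. It therefore has an $L^2$ trace on every bounded segment transversal to its characteristics. The trace is bounded by the $L^2$ norms of the wave profile and the source, and is continuous under time shifts. In particular, $\zeta\in C([0,\infty);\mathcal H)$.

### B. Target trajectories

Choose $\delta_1,\delta_2,\delta_3>0$, and put
$$\delta=\min_i\delta_i,\qquad \Phi_0=\Gamma-\Sigma^{-1}\operatorname{diag}(\delta_i),\qquad E=A+\Sigma\Phi_0=-\operatorname{diag}(\delta_i).$$
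A *target trajectory* is a solution of (6), (7) such that

$$
Z_i(t,0)=(\Phi_0X(t))_i\quad\text{for }t>\tau_i,\quad i=1,2,3.\tag{10}
$$

This says that $\dot X_i=-\delta_iX_i$ after time $\tau_i$. No condition is imposed at $x=1$.

**Theorem 1.**

*(a) Every $\zeta_0\in\mathcal H$ is the initial state of exactly one target trajectory. Its states on a bounded time interval, and the trace of each component on a fixed bounded transversal segment, have norm at most $c\|\zeta_0\|$.*

*(b) If a solution of (6), (7) has $X(t)=0$ and $Z(t,0)=0$ for $t>\tau$, then $\zeta(t)=0$ for $t\ge2\tau$.*

*Proof. Step 1: the weight.* Let $2\gamma$ be the least distance between two different numbers among $0,\tau_1,\tau_2,\tau_3$. On the strip $t\ge0$, $0\le x<1$, define

$$
\rho=\frac t{1-x},\qquad
g(\rho)=\gamma+\max\big(\{0\}\cup\{\tau_j:\tau_j<\rho\}\big),\qquad
\varphi=t+x\,g(\rho).\tag{11}
$$

The step function $g$ is positive and nondecreasing. It satisfies $g\le\tau_i-\gamma$ for $\rho<\tau_i$, and $g\ge\tau_i+\gamma$ for $\rho>\tau_i$.

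Orient each characteristic away from the end at which its value is prescribed:

| Type | Component | Line | Starts on | Growth of $\varphi$ per unit distance in $x$, between jumps |
|---|---|---|---|---|
| 1 | $Y_i$ | $t-\tau_ix=\text{const}$ | $t=0$ or $x=0$ | $\tau_i+g$ |
| 2 | $Z_i$ | $t=\tau_i(1-x)+b,\ b<0$ | $t=0$ | $\tau_i-g$ |
| 3 | $Z_i$ | $t=\tau_i(1-x)+b,\ b>0$ | $x=0$ | $g-\tau_i$ |

Type 3 runs backward in time. On types 2 and 3 we have $\rho=\tau_i+b/(1-x)$, so every entry in the last column is at least $\gamma$. Moreover $\rho$ increases along all three types, so $\varphi$ only jumps upward. At fixed $t$, the function $\varphi$ increases with $x$.

Let $\omega=e^{-\nu\varphi}$ with $\nu$ large. If $u$ is absolutely continuous on one of these lines, then $(u^2)'\le u^2+(u')^2$ gives

$$
\omega u^2\big|_{\rm end}+(\nu\gamma-1)\int\omega u^2\,|dx|
\le\omega u^2\big|_{\rm start}+\int\omega\,(u')^2\,|dx|.\tag{12}
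$$

Write $\|z\|_\nu^2=\iint\omega|z|^2\,dx\,dt$ and $|X|_\nu^2=\int\omega(t,0)|X|^2\,dt$. Since $\omega$ decreases in $x$, the Cauchy–Schwarz inequality gives

$$
\|\mathcal F\zeta\|_\nu^2\le c\big(\|z\|_\nu^2+|X|_\nu^2\big).\tag{13}
$$

Here and in the derivation of (14), $c$ is independent of $\nu$.

*Step 2: existence.* Replace $\mathcal F\zeta$ in (6) by a given $h$ with $\|h\|_\nu<\infty$, and put $Q=\|\zeta_0\|^2+\|h\|_\nu^2$. We solve the resulting problem in three stages.

- Integrate along type 2. This gives $\eta_i(t):=Z_i(t,0)\mathbf 1_{t<\tau_i}$. Integrating (12) over these lines yields $|\eta|_\nu^2\le cQ$.
- By (7) and (10), $\dot X=A'(t)X+\Sigma\eta$ with a bounded, piecewise constant matrix $A'(t)$. This determines $X$. From $(|X|^2)'\le c|X|^2+|\eta|^2$ we get $(\nu-c)|X|_\nu^2\le cQ$.
- Now (7) and (10) give all of $z(\cdot,0)$, with $|z(\cdot,0)|_\nu^2\le cQ$. Integrate along types 1 and 3. Integrating (12) over all three types yields $(\nu\gamma-1)\|z\|_\nu^2\le cQ$.

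With (13), we obtain

$$
\|\mathcal F\zeta\|_\nu^2\le\frac c\nu\big(\|\zeta_0\|^2+\|h\|_\nu^2\big).\tag{14}
$$

Fix $\nu$ large. The affine map $h\mapsto\mathcal F\zeta$ is then a contraction, and its fixed point gives a target trajectory. The source and the starting values have weighted norms at most $c\|\zeta_0\|$. Since $\omega$ is bounded below on bounded sets, the bounds in (a) follow.

*Step 3: uniqueness.* Multiply $\omega$ by $\mathbf 1_{\varphi<T}$. This only adds a downward jump, so (12)–(14) remain valid, and all norms are now finite for every solution. If $\zeta_0=0$, then (14) with $h=\mathcal F\zeta$ gives $h=0$ on $\{\varphi<T\}$. As $T$ is arbitrary, $h=0$, and hence $\zeta=0$.

For (b), multiply $\omega$ also by $\mathbf 1_{t>\tau(1+x)}$. This factor vanishes on type 2. It is nonincreasing along types 1 and 3, and in $x$. Both $X$ and all starting values vanish wherever their weight does not. Thus (12) and (13) give $(\nu\gamma-1)\|z\|_\nu^2\le c\|z\|_\nu^2$. Taking $\nu$ large and $T$ arbitrary, we find $z=0$ for $t>\tau(1+x)$. $\square$

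### C. Stabilizing control law and main result

Let $\zeta$ be the target trajectory starting at $\zeta_0$, and define

$$
(\mathcal K\zeta_0)_i=(\Phi_0X(\tau_i))_i-\tau_i\int_0^1(\mathcal F\zeta)_i\big(\tau_i(1-x),x\big)\,dx,\qquad i=1,2,3.\tag{15}
$$

By (8), the local term $(Fz)_i$ contains only components whose characteristics are transversal to the segment of integration. Theorem 1(a) therefore shows that $\mathcal K:\mathcal H\to\mathbb R^3$ is linear and bounded. By the Riesz representation theorem, $\mathcal K(z,X)=\int_0^1K(x)z(x)\,dx+K_0X$ for fixed gains $K\in L^2$ and $K_0$.

Integration along a characteristic of type 3 gives, for almost every $t>0$,
$$
Z_i(t,1)=(\Phi_0X(t+\tau_i))_i-\tau_i\int_0^1(\mathcal F\zeta)_i\big(t+\tau_i(1-x),x\big)\,dx.
$$
The shifted solution $\zeta(t+\cdot)$ also satisfies (10), so it is the target trajectory starting at $\zeta(t)$. Hence every target trajectory obeys the static feedback law

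$$
Z(t,1)=\mathcal K\zeta(t),\qquad\text{that is,}\qquad
V(t)=e^{-\Theta_+}\mathcal K\zeta(t)-\Sigma^{-1}v_t(t,1).\tag{16}
$$

Theorem 1 and this construction used only (8) and the continuity of $F,G,H$. They hold for any constant $A,C,D,\Phi_0$, for any number of components, and with $X$ absent.

We also need ordinary forward well-posedness. The standard proof is included in Appendix B.

**Lemma 1.** *Let $P\in L^2(0,1)^{6\times3}$, let $R'$ be a matrix, let $\mathcal K':\mathcal H\to\mathbb R^3$ be bounded and linear, and let $d\in L^2_{\rm loc}([0,\infty))^3$. Add the source $-P(x)Z(t,0)$ to (6), and impose (7) and*
$$Z(t,1)=R'Y(t,1)+\mathcal K'\zeta(t)+d(t).$$
*Each initial state $\zeta_0$ gives exactly one solution, and*
$$\sup_{t\le T}\|\zeta(t)\|+\|Y(\cdot,1)\|_{L^2(0,T)}\le c_T\big(\|\zeta_0\|+\|d\|_{L^2(0,T)}\big).$$

**Theorem 2.** *Let $n\ge0$ and $\delta_1,\delta_2,\delta_3>0$. For all initial data $v(0)\in H^1(0,1)^3$ and $v_t(0)\in L^2(0,1)^3$, system (4) under the law (16) has a unique solution. There is a constant $C_n$, independent of the data, such that*

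$$
\Omega_n(t)\le C_ne^{-2\delta t}\,\Omega_n(0),\qquad t\ge0.\tag{17}
$$

*Proof.* The target trajectory solves the closed loop, and by Lemma 1 it is the only solution. By (10), $\dot X=EX$ for $t>\tau$.

If $X(\tau)=0$, then $X$ and $Z(\cdot,0)$ vanish after time $\tau$, so $\zeta(2\tau)=0$ by Theorem 1(b). By linearity, $\zeta(2\tau)=\Pi X(\tau)$ for a fixed linear map $\Pi$ defined on a subspace of $\mathbb R^3$. Such a map is bounded. Applying this identity to the trajectory shifted by $t-2\tau$ gives

$$
\zeta(t)=\Pi X(t-\tau)=\Pi e^{E(t-2\tau)}X(\tau),\qquad t\ge2\tau.\tag{18}
$$

Together with the bound of Theorem 1(a) on $[0,2\tau]$, this gives $\|\zeta(t)\|\le ce^{-\delta t}\|\zeta_0\|$, which is (17). $\square$

**Proposition 1.** *Assume $\tau_1>\tau_2>\tau_3$, as in [1]. For every bounded solution of the kernel equations of [1], the backstepping law [1, (64)] equals (16).*

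The proof is given in Appendix C. Thus Theorem 2 contains [1, Theorem 2], which asserts the rate $2\delta-1$ for $\delta>\frac12$.

**Remark 2.** We take [1, (64)] as the definition of the law that is afterwards rewritten there in beam variables. The entry $(3,2)$ of $\Phi_0$ is printed in [1] as $-n\pi$, although the diagonal matrix $E$ used there requires $-n\pi/L$. Our proof covers both readings. With the printed entry, $E$ is triangular with the same diagonal, so (18) gives every rate below $2\delta$, including $2\delta-1$.

**Corollary 1.** *Under the assumption of Remark 1, apply (16) to each mode of (1), (2). Then the energy $\Omega_a=\|(w,\alpha,\beta)\|_{H^1}^2+\|(w_t,\alpha_t,\beta_t)\|_{L^2}^2$ satisfies*
$$\Omega_a(t)\le c\,e^{-2\delta t}\,\Omega_a(0).$$

*Proof.* By orthogonality in (3) and the bound $\kappa_n\le\kappa_N$, the energy $\Omega_a$ is equivalent to $\sum_{n\le N}\Omega_n$. Sum (17) over $n$. $\square$

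## IV. Observer Design

### A. Observer structure

As in [1], the boundary values $Z(t,0)$ and $X(t)$ are measured, and the modal input $V$, hence $W$, is known. For $L_1,L_2,L_3>0$, consider

$$
\begin{gathered}
\hat z_t=\Lambda\hat z_x+\mathcal F(\hat z,X)+P(x)\big(Z(t,0)-\hat Z(t,0)\big),\\
\hat Y(t,0)=CZ(t,0)+DX,\qquad \hat Z(t,1)=R\hat Y(t,1)+W,\\
\dot{\hat X}=AX+\Sigma Z(t,0)+\operatorname{diag}(L_i/\tau_i)(X-\hat X).
\end{gathered}\tag{19}
$$

The error $\tilde\zeta=\zeta-\hat\zeta$ satisfies $\tilde X_i(t)=e^{-L_it/\tau_i}\tilde X_i(0)$ and

$$
\tilde z_t=\Lambda\tilde z_x+\mathcal F(\tilde z,0)-P\tilde Z(t,0),\qquad
\tilde Y(t,0)=0,\qquad \tilde Z(t,1)=R\tilde Y(t,1).\tag{20}
$$

**Remark 3.** This is the observer of [1], with the term $HX$ restored and the coefficients at $x=1$ taken from (9). Both changes are needed to obtain an error system of the form used there.

### B. Observer gains

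Consider the reflected adjoint system for $q=(q^-,q^+)$:

$$
\begin{gathered}
q_t=\Lambda q_x+F(1-x)^\top q+\int_0^xG(1-y,1-x)^\top q(t,y)\,dy,\\
q^+(t,0)=R^\top q^-(t,0).
\end{gathered}\tag{21}
$$

It has the form (6)–(8) with $X$ absent. Section III provides a law $q^-(t,1)=\int_0^1K^*(x)q(t,x)\,dx$ under which $q^-(t,0)=0$ for $t>\tau$. By Theorem 1(b), every closed-loop solution has $q(2\tau,\cdot)=0$. Choose

$$
P(x)=-K^*(1-x)^\top\Sigma.\tag{22}
$$

### C. Result of the observer

**Theorem 3.** *With the gain (22), $\tilde z(t)=0$ for $t\ge2\tau$. Consequently,*
$$\|\tilde\zeta(t)\|\le ce^{-\ell t}\|\tilde\zeta(0)\|,\qquad \ell=\min_iL_i/\tau_i.$$
*The same holds for the gain obtained from any bounded solution of the observer kernel equations of [1], with $R$ as in (9).*

*Proof.* System (20) is well posed by Lemma 1, with $C=0$ and $X$ absent. For a closed-loop solution $q$ of (21), put $s=2\tau-t$ and
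$$I(t)=\int_0^1q(s,1-x)^\top\tilde z(t,x)\,dx.$$
Paired components have the same characteristics, so the product rule applies along them. The terms containing $F$ and $G$ cancel by Fubini's theorem. The terms at $x=1$ cancel because $R\Sigma=\Sigma R$. What remains is
$$
\dot I=-\Big(\Sigma q^-(s,1)+\int_0^1P(1-x)^\top q(s,x)\,dx\Big)^{\!\top}\tilde Z(t,0),
$$
which is zero by (22). Hence $I(2\tau)=I(0)=0$. Since $q(0,\cdot)$ is arbitrary, $\tilde z(2\tau)=0$. Lemma 1 gives the bound before that time and the vanishing after it. The last assertion is checked in Appendix C. $\square$

## V. Output-Feedback Control

Apply the law

$$
W=\mathcal K\hat\zeta-R\hat Y(t,1)+J\tilde\zeta,\tag{23}
$$

where $J:\mathcal H\to\mathbb R^3$ is any bounded linear map. The choice $J=0$ is (16) evaluated on the estimates. The law of [1] mixes true and estimated boundary displacements, which amounts to a particular $J$.

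Let $\Omega_{nd}$ be the sum of $\Omega_n$ and the energy of the estimates, obtained from $\hat\zeta$ by inverting (5). It is equivalent to $\|\zeta\|^2+\|\tilde\zeta\|^2$.

**Theorem 4.** *Let $n\ge0$, let $P$ be as in Theorem 3, and let $0<r<2\delta$ with $r\le2\ell$. The closed loop (4), (19), (23) has a unique solution for all initial data of finite energy, and*
$$\Omega_{nd}(t)\le c\,e^{-rt}\,\Omega_{nd}(0).$$

*Proof.* By (9) and (23), the loop is equivalent to the error system followed by the plant with
$$Z(t,1)=\mathcal K\zeta+d,\qquad d=R\tilde Y(t,1)+(J-\mathcal K)\tilde\zeta.$$
This cascade is well posed by Lemma 1. Theorem 3 and Lemma 1 give $\|d\|_{L^2(k,k+1)}\le ce^{-\ell k}\|\tilde\zeta(0)\|$ for integers $k\ge0$. By Lemma 1 and Theorem 2, the response to $d\,\mathbf 1_{(k,k+1)}$ at time $t\ge k$ has norm at most $ce^{-\delta(t-k)}\|d\|_{L^2(k,k+1)}$. Therefore
$$
\|\zeta(t)\|\le ce^{-\delta t}\|\zeta(0)\|+c\sum_{0\le k\le t}e^{-\delta(t-k)-rk/2}\|\tilde\zeta(0)\|
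\le ce^{-rt/2}\big(\|\zeta(0)\|+\|\tilde\zeta(0)\|\big).
$$
Combine this with Theorem 3. $\square$

**Remark 4.** The rate stated in [1, Theorem 4] is $\min\{2\delta-1,L_1,L_2,L_3\}$. Theorem 4 gives this rate whenever it is at most $2\ell$, and in particular whenever $\tau\le2$. Otherwise the stated rate cannot hold, because $|\tilde X|^2\le c\,\Omega_{nd}$ and $\tilde X_i^2$ decays exactly like $e^{-2L_it/\tau_i}$.

**Corollary 2.** *Under the assumption of Remark 1, apply (19), (23) to each mode of (1), (2). The total energy $\Omega_d$ of the plate and its estimate satisfies $\Omega_d(t)\le ce^{-rt}\Omega_d(0)$ for every $r$ allowed in Theorem 4. Any rate can be reached by taking the $\delta_i$ and $L_i$ large.*

*Proof.* Sum over $n\le N$ as in Corollary 1. $\square$

## VI. Conclusion and Future Work

For each mode, the controller of Huang and Wang generates the only input under which every displacement at the free edge obeys its prescribed ODE after its own transit time. One weighted estimate constructs this input and shows that it is a bounded static feedback. The same estimate gives the decay rate and the observer. No bound uniform in the number of modes is claimed, and the growth of the constants with $N$ is left for future work.

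## Appendix A. Expression of the coefficients

With $\kappa=\kappa_n$ and $a_0=a/\epsilon$, we have $B_2=\operatorname{diag}(\theta,0,0)$ and
$$
B_1=\begin{bmatrix}\xi&-1&0\\ a_0&0&-\kappa\\0&\kappa&0\end{bmatrix},\quad
B_0=\begin{bmatrix}-\kappa^2&0&\kappa\\0&-\kappa^2-a_0&0\\ a_0\kappa&0&-\kappa^2-a_0\end{bmatrix},\quad
\Gamma=\begin{bmatrix}0&1&0\\0&0&0\\0&-\kappa&0\end{bmatrix}.
$$
Put $p_\pm=v_x\pm\Sigma^{-1}v_t$. Then
$$
v=X+\tfrac12\int_0^x(p_++p_-)\,dy,\qquad v_t=\tfrac12\Sigma(p_+-p_-),
$$
which inverts (5) and gives the equivalence of norms. Equation (4) reads
$$
(\partial_t\mp\Sigma\partial_x)p_\pm=\pm\Sigma(B_+p_++B_-p_-+B_0v).
$$
With $\Theta=\operatorname{diag}(\Theta_+,\Theta_-)$ and $S=[\Sigma\ \ {-\Sigma}]^\top$, this is (6) with
$$
F=e^{\Theta x}\big(S[B_+\ B_-]-\Lambda\Theta\big)e^{-\Theta x},\qquad
H=e^{\Theta x}SB_0,\qquad G=\tfrac12H(x)[I\ \ I]e^{-\Theta y}.
$$
The upper left block of $F$ is $e^{\Theta_+x}\Sigma(B_+-\Theta_+)e^{-\Theta_+x}$, which gives (8). The boundary conditions of (4) give (7) and (9).

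## Appendix B. Proof of Lemma 1: Forward well-posedness

Let $T\le\min_i\tau_i$. Replace the whole source by a given $h\in L^2((0,T)\times(0,1))^6$, and replace $\mathcal K'\zeta$ by a given $k\in L^2(0,T)^3$.

The characteristics carrying $Z(\cdot,0)$ and $Y(\cdot,1)$ start at $t=0$, so these traces are determined by $\zeta_0$ and $h$. They determine $X$, then the incoming boundary values, and then $z$. By Cauchy–Schwarz, with $c$ independent of $T$,
$$
\begin{aligned}
\|Z(\cdot,0)\|_{L^2}+\|Y(\cdot,1)\|_{L^2}&\le c\big(\|\zeta_0\|+\sqrt T\|h\|_{L^2}\big),\\
\sup_{t\le T}\|\zeta(t)\|&\le c\big(\|\zeta_0\|+\sqrt T\|h\|_{L^2}+\|k+d\|_{L^2}\big).
\end{aligned}
$$
Hence the affine map $(h,k)\mapsto(\mathcal F\zeta-PZ(\cdot,0),\ \mathcal K'\zeta)$ has Lipschitz constant $O(\sqrt T)$. It is a contraction for small $T$. Repeating the argument on consecutive intervals proves the lemma, for any constant $A,C,D$. $\square$

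## Appendix C. Proof of Proposition 1: Identity with the backstepping law

Let $F^1,G^1,H^1$ be the first three rows of $F,G,H$. Write $\mathsf K=[K_n\ L_n]$ and $\Phi$ for the kernels of [1], and $\Xi(x)$ for its strictly upper triangular target matrix. The kernel equations, understood along characteristics, are $\Phi(0)=\Phi_0$ and

$$
\Sigma\mathsf K_x+\mathsf K_y\Lambda=\mathsf KF(y)-\Xi(x)\mathsf K-G^1+\int_y^x\mathsf K(x,s)G(s,y)\,ds,\tag{C.1}
$$
$$
\Sigma\mathsf K(x,x)-\mathsf K(x,x)\Lambda=[\Xi\ \ 0]-F^1,\tag{C.2}
$$
$$
\mathsf K(x,0)\Lambda\begin{bmatrix}I\\ C\end{bmatrix}=\Phi\Sigma,\tag{C.3}
$$
$$
\Sigma\Phi'=\Phi A-\Xi\Phi-H^1-\mathsf K(x,0)\Lambda\begin{bmatrix}0\\ D\end{bmatrix}+\int_0^x\mathsf K(x,y)H(y)\,dy.\tag{C.4}
$$

The backstepping law is $Z(t,1)=\mathcal K_b\zeta:=\int_0^1\mathsf K(1,y)z\,dy+\Phi(1)X$. By Lemma 1 it has a solution for every initial state. We show that this solution satisfies (10).

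Mollification in time preserves the closed-loop equations and, by (6), makes the solution $C^1$. Since (10) passes to the limit, we may assume this regularity. Put
$$\sigma=Z-\int_0^x\mathsf K(x,y)z(t,y)\,dy-\Phi(x)X.$$
Substituting (6), (7) and integrating by parts gives
$$
\sigma_t-\Sigma\sigma_x-\Xi\sigma=\int_0^xr_1z\,dy+r_2z(t,x)+r_3Z(t,0)+r_4X=0,
$$
where $r_j$ is the left side minus the right side of (C.$j$). Each entry of $\mathsf K$ is differentiated only in its own characteristic direction, so the identity holds in distributions for bounded kernels.

The feedback gives $\sigma(t,1)=0$. The region $t>\tau_i(1-x)$ is swept by the characteristics of $\sigma_i$ that leave $x=1$. The source of $\sigma_i$ involves only the $\sigma_j$ with $j>i$, for which $\tau_j<\tau_i$. Taking $i=3,2,1$ in turn, we find $\sigma_i=0$ in that region. At $x=0$ this is (10).

The solution is thus a target trajectory, so $\mathcal K_b\zeta(t)=\mathcal K\zeta(t)$ for almost every $t$. Continuity at $t=0$ gives $\mathcal K_b=\mathcal K$. $\square$

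*The last assertion of Theorem 3.* Let $N_n,M_n$ be bounded solutions of [1, (107)–(110)], with the condition $N_n(1,y)=RM_n(1,y)$ of [1, Appendix D]. Transposing those equations shows that
$$\mathsf K(x,y)=-[N_n^\top\ M_n^\top](1-y,1-x)$$
solves (C.1)–(C.3) for system (21), with $\Phi=0$ and a strictly lower triangular target matrix. Take $K^*=\mathsf K(1,\cdot)$. The argument above, in the order $i=1,2,3$, gives $\sigma=0$ for $t>\tau(1-x)$. Hence $q^-(t,0)=0$ for $t>\tau$, which is the only property of $K^*$ used in Section IV. Finally, (22) becomes $P=\begin{bmatrix}N_n(x,0)\\ M_n(x,0)\end{bmatrix}\Sigma$, the gain of [1]. $\square$
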